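# Optimal learning of causal Bayes nets using pooled path queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bello and Honorio showed that the transitive reduction of a causal Bayesian network on $n$ variables can be learned from $O(rn\gamma^{-2}\log(nr/\delta))$ interventional samples. Here $r$ is the domain size, $\gamma$ is the smallest effect of a parent on a child, and $\delta$ is the probability of error. We replace the leading factor $n$ by $\min\{n,t^2\}$, where $t$ bounds the number of parents. Our algorithm runs in polynomial time for every $t$ and assumes less about the network. It sets most variables to the values of an observational sample, which lets many path queries share one experiment. We then prove that, for each fixed $r$ and all $n$ and $t$, no adaptive algorithm does better by more than a constant factor. The linear factor $r$ is also necessary when $t\le n^{1/5}$, and the improvement is impossible with interventions of bounded size. Finally, we obtain totals logarithmic in $n$ for continuous networks with finite variances, and for recovering the transitive edges of discrete networks.

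## 1 Introduction

**Motivation.** A direct way to find the effects of a variable is to perturb it and record what changes. Bello and Honorio [1] formalized this as an interventional *path query*, and proved that logarithmically many samples answer each query in a causal Bayesian network (CBN). However, every variable needs its own experiments. The total is therefore of order $n\log n$, even for a very sparse network.

It is natural to perturb many variables at once. The difficulty is that the hypothesis of [1] only concerns one perturbation of an otherwise undisturbed system. A second perturbation can propagate and mask the first. Fixing the remaining variables stops the propagation, but a child may respond to one parent under just one of the $r^{t-1}$ settings of its other parents. We show that this exponential search is unnecessary, and we determine the true cost.

**Related work.** Several papers bound the number of intervention *sets*, given exact access to the resulting distributions. Kocaoglu, Shanmugam and Bareinboim [2] recover bounded-degree graphs from polylogarithmically many sets, and Addanki et al. [3] refine their bounds. Mazaheri, Zhang and Uhler [4] weaken faithfulness and use $O(n^2)$ interventions. Such bounds do not control the number of samples, because one set admits exponentially many assignments.

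The finite-sample result closest to ours, apart from [1], is due to Elahi, Ghasemi and Kocaoglu [5]. They allow latent variables, assume an effect gap under every assignment to every intervened set, and use a total at least linear in $n$. Panayiotou and Şimşek [6] learn monotone cascades on trees from $O(n\log n)$ samples. Acharya et al. [7] test and learn interventional distributions, again with totals at least linear in $n$. Instance-dependent bounds are known when the observational distribution is given [8], and for linear Gaussian models [9]. Logarithmic totals are known for linear structural equations [10]. We know of no earlier sublinear bound under the hypothesis of [1], and no earlier minimax rate for it.

We borrow several tools. Intervening on all but a small random fraction of the nodes comes from [2] and also appears in [5, 7]. Our voting rule is standard in noisy group testing [11]. Proposition 1 rests on the fact that total and direct effects agree when there is no mediator [12]. Feeding resampled values to a mechanism is used in [13] to define causal strength. Our lower bounds use the change-of-measure inequality of [14].

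**Remark 1.** One *sample* is one draw of all $n$ variables, under a chosen intervention or under none. We count every sample, including observational ones, so our bounds also limit the number of distinct experiments. When quoting [1], we let all path queries with the same origin share their samples.

**Contributions.** We give an algorithm that uses observational samples as intervention values (Theorems 1 and 2). We extend it to transitive edges (Theorem 3). We also construct networks in which one informative test is likely to spoil the tests after it, which shows that the factor $\min\{n,t^2\}$ is unavoidable (Theorem 4). Unlike the path queries of [1], our interventions involve most of the variables. Theorem 4(c) shows that a total of $O(\log n)$ requires interventions of size $\Omega(n)$.

*Table 1. Total samples up to constants, for $r\le n$. Discrete (D) entries are multiplied by $\gamma^{-2}\log(n/\delta)$, and continuous (C) entries by $\sigma_{ub}^2\log(n/\delta)$.*

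| Target | Var. | Upper bound in [1] | Our upper bound | Our lower bound |
|---|---|---|---|---|
| Transitive reduction | D | $rn$ | $r\min\{n,t^2\}$ | $\min\{n,t^2\}$; also $rt^2$ if $t\le n^{1/5}$ |
| Transitive reduction | C | $n$ | $\min\{n,t^2\}$ | not studied |
| Full graph | D | $n^2r^{t+1}$ | $t^3r^t\log r$ | $r^t$ if $t\le n/2$ |

## 2 Preliminaries

Let $G=(V,E)$ be a directed acyclic graph on $n$ nodes, and let $\pi(j)$ be the parent set of $j$. A CBN attaches a variable $X_j$ and a conditional distribution to each node. For a full assignment $y$, we write $q_j(y)$ for the distribution of $X_j$ when its parents take the values $y_{\pi(j)}$. The intervention $do(X_S=x_S)$ replaces the variables in $S$ by constants and keeps the other conditional distributions. We write $P$ for the observational distribution.

In a discrete CBN, $X_i$ has a known domain $\{0,\dots,r_i-1\}$ with $2\le r_i\le r$, and distributions are viewed as vectors. Setting $X_i$ to a value $a\ge r_i$ means setting it to $r_i-1$.

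An edge $(i,j)$ is *transitive* if a longer directed path joins $i$ to $j$. Deleting all such edges gives the transitive reduction $\mathrm{TR}(G)$. It depends only on the reachability relation and is computable in polynomial time [15].

**Definition 1 (Effects).** The *total effect* and the *direct effect* of an edge $(i,j)$ in a discrete CBN are
$$\tau(i,j)=\max_{a,a'}\big\|P(X_j\mid do(X_i=a))-P(X_j\mid do(X_i=a'))\big\|_\infty,$$
$$d(i,j)=\max\big\{\|q_j(y)-q_j(y')\|_\infty:\ y,y'\text{ differ only at }i\big\}.$$

Our queries split $V$ into *free* nodes $F$, *active* nodes $A$ and *held* nodes $H$. They ask, for all free nodes at once, whether the active nodes have an effect.

**Definition 2 (Pooled query).** Let $E^*\subseteq E$. A *pooled query for $E^*$* is a randomized procedure that receives a partition $(F,A,H)$ and returns bits $(b_j)_{j\in F}$. For each $j\in F$ it must satisfy:

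1. If $\pi(j)\subseteq H$, then $b_j=0$ with probability at least $7/8$.
2. If $(i,j)\in E^*$, $i\in A$ and $\pi(j)\setminus\{i\}\subseteq H$, then $b_j=1$ with probability at least $7/8$.

Nothing is required in the other cases, and the bits may be dependent.

### 2.1 Assumptions

**Assumption 1.** The data come from a CBN whose variables are all observed. Any set of variables can be intervened on.

**Assumption 2.** Every node has at most $t$ parents, where $1\le t<n$ is known.

Assumption 2 always holds with $t=n-1$. We do not assume faithfulness. For a known $\gamma\in(0,1]$, let $\mathcal C(n,r,t,\gamma)$ be the class of discrete CBNs that satisfy both assumptions and have $\tau(i,j)\ge\gamma$ on every edge of $\mathrm{TR}(G)$. The hypothesis of [1, Theorem 1] implies this inequality on every edge of $G$.

## 3 Algorithms and Sample Complexity

All proofs are in Appendix B.

### 3.1 Algorithm for Learning from Pooled Queries

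**Algorithm 1.** Let $p=1/(16t)$ and $L=\lceil 8p^{-2}\ln(n^2/\delta)\rceil$.

1. Run $L$ independent rounds. In each round, place every node independently in $F$, $A$ or $H$ with probabilities $p$, $p$ and $1-2p$, and make one pooled query.
2. For each $i\neq j$, consider the rounds with $i\in A$ and $j\in F$. Put $(i,j)$ in $\hat E$ if $b_j=1$ in a strict majority of them.
3. Return $\hat E$.

**Lemma 1.** Given a pooled query for $E^*$, Algorithm 1 makes $O(t^2\log(n/\delta))$ queries, and $E^*\subseteq\hat E\subseteq E$ with probability at least $1-\delta$.

### 3.2 Pooled Query Algorithm

A *replay* with value $a$ has two steps. First, draw an observational sample $Y\sim P$. Then draw one sample under the intervention that sets $X_H=Y_H$ and sets every active variable to $a$.

**Proposition 1.** In a replay with value $a$, let $j\in F$.

1. If $\pi(j)\subseteq H$, then $X_j$ has distribution $P(X_j)$.
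2. If $(i,j)$ is an edge of $\mathrm{TR}(G)$, $i\in A$ and $\pi(j)\setminus\{i\}\subseteq H$, then $X_j$ has distribution $P(X_j\mid do(X_i=a))$.

Thus $j$ behaves exactly as in a single-vertex experiment, however many of its more distant ancestors are active.

**Discrete random variables.** We compare replays with observational data.

**Algorithm 2.** The input is a partition $(F,A,H)$ and a value $a$. Let $m=\lceil256/\gamma^2\rceil$.

1. Perform $m$ independent replays with value $a$. Let $\hat p_j$ be the resulting empirical distribution of $X_j$.
2. Draw $m$ further observational samples. Let $\hat p'_j$ be the resulting empirical distribution of $X_j$.
3. For $j\in F$, return $b_j=\mathbb 1[\|\hat p_j-\hat p'_j\|_\infty>\gamma/4]$.

**Theorem 1.** Let $\delta\in(0,1)$. For every network in $\mathcal C(n,r,t,\gamma)$, one can recover $\mathrm{TR}(G)$ with probability at least $1-\delta$ from
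$$O\!\left(\frac{r\min\{n,t^2\}}{\gamma^2}\log\frac{nr}{\delta}\right)$$
samples in total. The running time is polynomial in $n$, $r$, $1/\gamma$ and $\log(1/\delta)$.

The data can be collected in two batches, since all interventions can be chosen once the observational samples are drawn.

**Continuous random variables.** We keep the mean separation of [1, Theorem 2] and drop its sub-Gaussian tail condition.

**Theorem 2.** Consider a real-valued CBN satisfying Assumptions 1 and 2, and let $z$ and $\sigma_{ub}\ge1$ be known. Suppose that each $X_j$ has mean $0$ and variance at most $\sigma_{ub}^2$. Suppose also that every edge $(i,j)$ of $\mathrm{TR}(G)$ satisfies
$$|\mathbb E[X_j\mid do(X_i=z)]|\ge1,\qquad \mathrm{Var}[X_j\mid do(X_i=z)]\le\sigma_{ub}^2.$$
Then $\mathrm{TR}(G)$ can be recovered in polynomial time, with probability at least $1-\delta$, from $O(\min\{n,t^2\}\,\sigma_{ub}^2\log(n/\delta))$ samples in total.

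### 3.3 Recovery of Transitive Edges

A transitive edge may act directly only at a parent configuration that is almost never observed. To find such edges, we hold variables at uniformly random values.

**Theorem 3.** Consider a discrete CBN satisfying Assumptions 1 and 2, with $d(i,j)\ge\gamma$ on every edge. Then $G$ can be recovered with probability at least $1-\delta$ from
$$O\!\left(\frac{t^3r^t\log r}{\gamma^2}\log\frac n\delta\right)$$
samples in total. The interventions are chosen in advance, and the time is polynomial in $n$ and the number of samples.

The hypothesis of [1, Theorem 3], applied to the full parent set, implies this one.

### 3.4 Lower Bounds

The next results cover randomized algorithms that choose interventions and a stopping time adaptively, with unlimited computation. Throughout, $n\ge16$, $r\ge2$, $\gamma\le1/9$, $\delta\le1/4$, and $c>0$ is an absolute constant.

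**Theorem 4.** Suppose an algorithm returns $\mathrm{TR}(G)$ with probability at least $1-\delta$ on every network in $\mathcal C(n,r,t,\gamma)$. Its worst-case expected number of samples is at least

- **(a)** $c\min\{n,t^2\}\,\gamma^{-2}\ln(n/\delta)$, always;
- **(b)** $c\,rt^2\gamma^{-2}\ln(n/\delta)$, if $t\le n^{1/5}$;
- **(c)** $c\,(n/w)\,r\gamma^{-2}\ln(n/\delta)$, if each intervention sets at most $w\le n$ variables.

**Corollary 1.** The minimax sample complexity of learning $\mathrm{TR}(G)$ over $\mathcal C(n,r,t,\gamma)$ is
$$\Theta\!\left(\frac{r\min\{n,t^2\}}{\gamma^2}\log\frac n\delta\right)$$
in each of two regimes: $r$ fixed and $t$ arbitrary, or $r\le n$ and $t\le n^{1/5}$.

For fixed $r$, the algorithm of [1] is therefore optimal precisely when $t=\Omega(\sqrt n)$. Part (c) shows that it is always optimal among single-vertex methods when $r\le n$.

For the full graph, the exponential dependence on $t$ cannot be removed.

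**Theorem 5.** Let $t\le n/2$. An algorithm that recovers $G$ with probability at least $1-\delta$ on every network covered by Theorem 3 needs $c\,r^t\gamma^{-2}\ln(n/\delta)$ expected samples in the worst case.

## 4 Extensions

**Learning rooted trees.** A tree directed away from its root has $t=1$ and no transitive edges. Theorem 1 recovers it from $O(r\gamma^{-2}\log(nr/\delta))$ samples. The bound for trees in [1] is of order $n\log^2(nr)$. It also needs a gap for all ancestor–descendant pairs, whereas we need one only along edges.

**Effects visible at a known assignment.** Let $y^{i\leftarrow a}$ denote $y$ with coordinate $i$ replaced by $a$.

**Proposition 2.** Consider a discrete CBN satisfying Assumptions 1 and 2. Suppose an assignment $y$ is known such that $\max_{a,a'}\|q_j(y^{i\leftarrow a})-q_j(y^{i\leftarrow a'})\|_\infty\ge\gamma$ on every edge $(i,j)$. Then $G$ can be recovered with probability at least $1-\delta$ from $O(rt^2\gamma^{-2}\log(nr/\delta))$ samples.

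Without latent variables, the gap assumption of [5] implies this condition for every $y$. Indeed, fix all variables except $X_i$ and $X_j$ at $y$. The distribution of $X_j$ is then a mixture of the vectors $q_j(y^{i\leftarrow a})$. Their assumption, with gap $\gamma$, separates this mixture from one of its components by $\gamma$. Hence two components are separated by $\gamma$.

## 5 Future Work

When $r$ grows and $t>n^{1/5}$, our bounds on the transitive reduction differ by a factor of at most $O(r)$, provided $r\le n$. Theorems 3 and 5 differ by a factor $O(t^3\log r)$. We leave both gaps open. It would also be useful to know whether Theorem 4(c) can be matched for interventions of intermediate size.

## Appendix A: On Latent Confounders

Single-vertex path queries tolerate latent confounders, as noted in [1]. Proposition 1 does not, because the replayed values are independent of the latent variables in the new sample. Our proofs of Theorems 1 and 2 therefore need Assumption 1.

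Theorem 3 and Proposition 2 remain valid for the graph on the observed variables, with $q_j(y)$ read as $P(X_j\mid do(X_{\pi(j)}=y_{\pi(j)}))$. Their proofs use only that a free variable has distribution $q_j(y)$ whenever its observed parents are fixed at $y$.

## Appendix B: Detailed Proofs

### B.1 Proof of Lemma 1

Fix $i\ne j$ with either $(i,j)\in E^*$ or $(i,j)\notin E$. The correct bit is $1$ in the first case and $0$ in the second.

A round has $i\in A$ and $j\in F$ with probability $p^2$. Given this event, $\pi(j)\setminus\{i\}\subseteq H$ with probability at least $1-2pt=7/8$. By Definition 2, the bit $b_j$ is then correct with probability at least $7/8$. Hence each vote is correct with probability at least $3/4$.

Let $Z$ equal $1$ for a correct vote, $-1$ for an incorrect vote, and $0$ if the round gives no vote. Then
$$\mathbb E\,3^{-Z/2}\le 1-p^2+p^2\left(\frac{3}{4\sqrt3}+\frac{\sqrt3}{4}\right)=1-p^2\left(1-\frac{\sqrt3}{2}\right)\le e^{-p^2/8}.$$
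The pair is misclassified only if the $L$ independent copies of $Z$ have a nonpositive sum. By Markov's inequality, this has probability at most $e^{-Lp^2/8}\le\delta/n^2$. A union bound over pairs finishes the proof. ∎

### B.2 Proof of Proposition 1

In the first case, $X_j$ has distribution $\mathbb E\,q_j(Y)=P(X_j)$.

In the second case, it has distribution $\mathbb E\,q_j(Y^{i\leftarrow a})$. Let $B$ be the set of nodes other than $i$ that are not descendants of $i$. This set contains the parents of each of its members. Therefore $X_B$ has the same joint distribution under $P$ and under $do(X_i=a)$.

Since $(i,j)$ is not transitive, $\pi(j)\setminus\{i\}\subseteq B$. So the parents of $j$ under $do(X_i=a)$ are jointly distributed as the corresponding coordinates of $Y^{i\leftarrow a}$. It follows that $P(X_j\mid do(X_i=a))=\mathbb E\,q_j(Y^{i\leftarrow a})$. ∎

### B.3 Proof of Theorem 1

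For $a\in\{0,\dots,r-1\}$, let $E_a$ be the set of edges $(i,j)$ of $\mathrm{TR}(G)$ with
$$\|P(X_j\mid do(X_i=a))-P(X_j)\|_\infty\ge\gamma/2.$$
By the triangle inequality, the sets $E_a$ cover $\mathrm{TR}(G)$.

The empirical distribution of $m$ independent draws has expected squared $\ell_2$ error at most $1/m$. The two estimates in Algorithm 2 are independent. Thus $\xi=(\hat p_j-\hat p_j')-\mathbb E(\hat p_j-\hat p_j')$ satisfies $\mathbb E\|\xi\|_2^2\le2/m$, and
$$\Pr(\|\xi\|_\infty\ge\gamma/4)\le\frac{32}{m\gamma^2}\le\frac18.\tag{1}$$
By (1) and Proposition 1, Algorithm 2 with value $a$ is a pooled query for $E_a$. It uses $3m$ samples.

Suppose $t^2\le n$. Run Algorithm 1 once for each $a$, with error probability $\delta/r$, and take the union of the outputs. With probability at least $1-\delta$, the union contains $\mathrm{TR}(G)$ and is contained in $E$. Its transitive reduction is then $\mathrm{TR}(G)$. The total is $O(rt^2m\log(nr/\delta))$ samples.

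Suppose $t^2>n$. We use single-vertex queries, as in [1]. For each $i$ and $a$, apply the test of Algorithm 2 to all $j\ne i$, with samples from $do(X_i=a)$ in place of replays. By (1), with probability at least $7/8$ it returns $1$ if $(i,j)\in E_a$, and $0$ if $j$ is not a descendant of $i$. Taking majorities over $O(\log(nr/\delta))$ repetitions makes all these answers correct with probability at least $1-\delta$. The pairs accepted for some $a$ then generate the reachability relation of $G$. The total is $O(rnm\log(nr/\delta))$ samples.

Both procedures only count frequencies and votes and compute one transitive reduction, so they run in polynomial time. ∎

### B.4 Proof of Theorem 2

Perform $m=\lceil32\sigma_{ub}^2\rceil$ replays with value $z$. Set $b_j=1$ when the empirical mean of $X_j$ exceeds $1/2$ in absolute value.

By Proposition 1, the true mean is $0$ in the first case of Definition 2. In the second case, with $E^*$ the edges of $\mathrm{TR}(G)$, it is at least $1$ in absolute value. In both cases, Chebyshev's inequality bounds the probability of an error of at least $1/2$ by $4\sigma_{ub}^2/m\le1/8$. So this is a pooled query for $\mathrm{TR}(G)$.

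If $t^2\le n$, apply Lemma 1 and take the transitive reduction. Otherwise, apply the same test under each $do(X_i=z)$ and take majorities, as in B.3. ∎

### B.5 Proof of Theorem 3

We construct a pooled query for $E$. Let $J=3r^t$ and $m=\lceil32\gamma^{-2}\ln(64Jr)\rceil$.

Draw $J$ independent pairs $(y,y')$, where $y$ is a uniform assignment and $y'$ is obtained by redrawing its active coordinates uniformly. For each pair, take $m$ samples with $V\setminus F$ fixed at $y$, and $m$ samples with $V\setminus F$ fixed at $y'$. Set $b_j=1$ if, for some pair, the two empirical distributions of $X_j$ differ by more than $\gamma/4$ in $\ell_\infty$.

Fix $j\in F$ with no free parent, and condition on the pairs. By Hoeffding's inequality, all $2J$ estimates have $\ell_\infty$ error below $\gamma/8$, except with probability at most $4Jre^{-m\gamma^2/32}\le1/16$.

If $\pi(j)\subseteq H$, then $q_j(y)=q_j(y')$ for every pair. Accurate estimates therefore give $b_j=0$.

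Now suppose that one parent $i$ is active and the others are held. Fix a setting of the other parents and two values of $X_i$ that witness $d(i,j)\ge\gamma$. The assignment $y$ matches this setting with probability at least $r^{-(t-1)}$. Whatever $y_i$ is, one of the two witness values then gives a distribution at distance at least $\gamma/2$ from $q_j(y)$. The coordinate $y'_i$ takes that value with probability at least $1/r$. So some pair has true distance at least $\gamma/2$, except with probability $(1-r^{-t})^J\le e^{-3}<1/16$. Hence $b_j=1$ with probability at least $7/8$.

The query uses $2Jm=O(tr^t\gamma^{-2}\log r)$ samples. Lemma 1 with $E^*=E$ gives the theorem. ∎

### B.6 Proof of Proposition 2

Modify Algorithm 2 by using $y$ in place of $Y$ in each replay. In step 2, fix $V\setminus F$ at $y$ instead of sampling observationally. By (1), this is a pooled query for the edges with $\|q_j(y^{i\leftarrow a})-q_j(y)\|_\infty\ge\gamma/2$. As $a$ varies, these sets cover $E$. Apply Lemma 1 for each $a$ with error probability $\delta/r$, and return the union. ∎

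### B.7 A Change-of-Measure Lemma

Consider discrete CBNs on the same variables, indexed by $\theta\in\{0,\dots,K\}^M$, with $M\ge2$. Let $P^I_\theta$ be the distribution of a sample under intervention $I$. We assume that its support does not depend on $\theta$. Let $g(\theta)$ be the graph to be learned.

**Lemma 2.** Suppose that $g(\theta)$ determines the set $\{e:\theta_e=0\}$. Suppose also that, for all $\theta$ and $I$,
$$\frac1K\sum_{e:\theta_e=0}\ \sum_{v=1}^K \mathrm{KL}\big(P_\theta^I\,\|\,P^I_{\theta^{e\leftarrow v}}\big)\le\kappa.\tag{2}$$
If an algorithm outputs $g(\theta)$ with probability at least $1-\delta\ge3/4$ for every $\theta$, then its number of samples $T$ satisfies
$$\max_\theta\mathbb E_\theta T\ge\frac{M}{8\kappa}\ln\frac{M}{2\delta}.$$

*Proof.* We may assume that every $\mathbb E_\theta T$ is finite. Let $T_I$ count the samples taken under $I$. Treating interventions as arms, [14, Lemma 1] states that every event $\mathcal E$ determined at the stopping time satisfies
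$$\sum_I\mathbb E_\theta[T_I]\,\mathrm{KL}(P_\theta^I\|P_{\theta'}^I)\ge \mathrm{kl}\big(\Pr\nolimits_\theta(\mathcal E),\Pr\nolimits_{\theta'}(\mathcal E)\big).\tag{3}$$
Here $\mathrm{kl}$ is the binary relative entropy, and $\mathrm{kl}(\alpha,\beta)\ge\alpha\ln(1/\beta)-\ln2$.

Let $\rho$ be the product distribution in which each coordinate is $0$ with probability $1/2$ and is otherwise uniform. Give each triple $(\theta,e,v)$ with $\theta_e=0$ and $1\le v\le K$ the weight $2\rho(\theta)/(MK)$. These weights sum to one. For a triple, put $\theta'=\theta^{e\leftarrow v}$, and let $\beta$ be the probability of outputting $g(\theta)$ under $\theta'$. Since $\rho(\theta')=\rho(\theta)/K$,
$$\mathbb E\beta=\frac2M\sum_{\theta'}\rho(\theta')\sum_{e:\theta'_e\ne0}\Pr\nolimits_{\theta'}\big(\text{output}=g((\theta')^{e\leftarrow0})\big)\le\frac{2\delta}{M}.$$
The inequality holds because the outputs in the inner sum are distinct and all incorrect.

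Apply (3) to the event that the output is $g(\theta)$, and average over triples. By (2), the left side is at most $(2\kappa/M)\max_\theta\mathbb E_\theta T$. By Jensen's inequality, the right side is at least $\frac34\ln\frac M{2\delta}-\ln2$. This is at least $\frac14\ln\frac M{2\delta}$, because $M/(2\delta)\ge4$. ∎

Every application below has $M\ge\sqrt n/2$. Then $M/(2\delta)\ge\max\{\sqrt n,1/\delta\}$, so
$$\max_\theta\mathbb E_\theta T\ge\frac{M}{24\kappa}\ln\frac n\delta.\tag{4}$$
We also use that, for $\alpha,\beta\in[1/3,2/3]$,
$$\mathrm{kl}(\alpha,\beta)\le\frac{(\alpha-\beta)^2}{\beta(1-\beta)}\le5(\alpha-\beta)^2.\tag{5}$$
In our constructions, a *source* is a parentless variable with domain $\{0,\dots,r-1\}$ that equals $0$ unless intervened on. Unused nodes are isolated.

### B.8 Proof of Theorem 4

**Part (c).** Take $M=\lfloor n/2\rfloor$ disjoint pairs, each consisting of a source $X_e$ and a binary variable $U_e$. Let $K=r-1$. If $\theta_e=0$, there is no edge and $U_e$ has mean $2/3$. If $\theta_e=v\ne0$, there is an edge, and $U_e$ has conditional mean $2/3-\gamma\mathbb 1[X_e=v]$. These networks lie in $\mathcal C(n,r,1,\gamma)$.

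An intervention of size at most $w$ makes at most $w$ terms of (2) nonzero. By (5), we may take $\kappa=5w\gamma^2/(r-1)$, and (4) proves (c).

Taking $w=n$ also proves (a) and (b) for $t\le5$. From now on, $t\ge6$.

**Ladders.** Fix integers $s\ge2$ and $h\ge1$. A *ladder* is built on disjoint sets of sources $R,D_1,\dots,D_s$, with $|R|\le s$ and $|D_k|=sh$. Split each $D_k$ into pieces $D_{k,1},\dots,D_{k,h}$ of size $s$.

Stage $k$ of the ladder has binary variables $U_k,W_{k,1},\dots,W_{k,h}$. Writing $W_{k,0}=U_k$, define
$$W_{k,l}=W_{k,l-1}\cdot\mathbb 1[\text{all sources in }D_{k,l}\text{ equal }0].$$
Call stage $k$ *open* if all sources in $R$ equal $0$ and $W_{k',h}=U_{k'}$ for every $k'<k$. Define
$$\Pr(U_k=1\mid\text{parents})=\begin{cases}2/3-\gamma\phi_k&\text{if stage $k$ is open},\\ 1/3&\text{otherwise}.\end{cases}$$
The *signal* $\phi_k$ is a $\{0,1\}$-valued function of a set $S_k\subseteq D_k$ of at most $s$ sources. We require $\phi_k(0)=0$. We also require each source in $S_k$ to have a value that gives $\phi_k=1$ when the others equal $0$.

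The parents of $U_k$ are $R$, $S_k$, and the variables $U_{k'},W_{k',h}$ with $k'<k$. All in-degrees are at most $3s$. Different ladders may share sources, but no other variables.

**Lemma 3.** A network made of ladders with $3s\le t$ lies in $\mathcal C(n,r,t,\gamma)$, and its transitive reduction determines every set $S_k$.

*Proof.* Without interventions, all stages are open, each $U_k$ has mean $2/3$, and $W_{k,l}=U_k$. We check each type of edge.

- The edge $W_{k,l-1}\to W_{k,l}$ has total effect $1$.
- An edge from $D_{k,l}$ to $W_{k,l}$ has total effect $2/3$.
- An edge from $R$ to $U_k$ has total effect $1/3$.
- For $k'<k$, setting $W_{k',h}$ to $1$ or $0$ leaves stage $k$ open with probability $2/3$ or $1/3$, respectively. So $W_{k',h}\to U_k$ has total effect $1/9$.
- Setting one source in $S_k$ leaves stage $k$ open. So its edge to $U_k$ has total effect $\gamma$.
- The edge $U_{k'}\to U_k$ is transitive, through $W_{k',h}$.

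Since $\gamma\le1/9$, the network lies in the class.

Within a ladder, the only child of a source in $S_k$ other than $U_k$ is some $W_{k,l}$, which is a descendant of $U_k$. No edge leaves the stage variables of a ladder. Hence the edges from $S_k$ to $U_k$ are not transitive. They are exactly the edges of $\mathrm{TR}(G)$ from $D_k$ to $U_k$. ∎

Fix an intervention, and let $A$ be the set of sources that it sets to nonzero values. Call stage $k$ *tested* if $U_k$ is not intervened on and $A\cap D_k\ne\varnothing$.

**Lemma 4.** In any ladder, the expected number of stages that are both tested and open is at most $3\cdot\mathbb 1[A\cap R=\varnothing]$.

*Proof.* If $A$ meets $R$, no stage is open. Otherwise, consider a tested stage $k$, and choose $l$ such that $A$ meets $D_{k,l}$. The variable $W_{k,l}$ is either intervened on or equal to $0$, so it is constant. The later variables $W_{k,l+1},\dots,W_{k,h}$ are then constant too.

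Given all earlier stages, $U_k$ equals the constant $W_{k,h}$ with probability at most $2/3$. If it does not, every later stage is closed. So the $u$-th tested stage is open with probability at most $(2/3)^{u-1}$. These bounds sum to at most $3$. ∎

In both remaining parts, $\theta$ has one coordinate per stage, which selects $(S_k,\phi_k)$. Changing that coordinate changes only the conditional distribution of $U_k$. The divergence in (2) vanishes unless the stage is tested and the two signals disagree at the imposed source values. In that case, the chain rule and (5) bound it by $5\gamma^2\Pr(\text{stage $k$ is open})$.

Let $c_k$ be the number of the $K$ nonzero choices whose signal disagrees with that of choice $0$. By Lemma 4, one ladder contributes at most
$$\frac{15\gamma^2}{K}\,\mathbb 1[A\cap R=\varnothing]\,\max_k c_k\tag{6}$$
to the left side of (2).

**Part (a).** Let $s=\min\{\lfloor t/3\rfloor,\lfloor\sqrt n/2\rfloor\}\ge2$, $h=1$ and $R=\varnothing$. A ladder and its sources occupy $s^2+2s\le2s^2$ nodes. Take $C=\lfloor n/(2s^2)\rfloor$ disjoint copies. The number of stages is $M=Cs\ge n/(4s)\ge\sqrt n/2$.

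Let $K=s$. Choice $0$ takes $S_k=D_k$, and choice $v$ removes the $v$-th source from $D_k$. In all cases, $\phi_k=1$ if and only if exactly one source in $S_k$ is nonzero.

Removing a source changes the signal only if that source lies in $A$ and $|A\cap D_k|\le2$. Hence $c_k\le2$, and (6) allows $\kappa=30C\gamma^2/s$. Thus $M/\kappa=s^2/(30\gamma^2)$. Lemma 3 and (4) prove (a).

**Part (b).** To gain the factor $r$, we let many ladders share their sources. The next lemma ensures that no intervention is useful for many of them.

**Lemma 5.** Let $s\ge2$, $h=\lceil\ln s\rceil$, $N=s+s^2h$ and $\Lambda=sN$. There is a list of $\Lambda$ partitions $(R,D_1,\dots,D_s)$ of an $N$-element set, with $|R|=s$ and $|D_k|=sh$, such that every subset $A$ satisfies
$$\sum_{\text{partitions}}\mathbb 1[A\cap R=\varnothing]\,\max_k|A\cap D_k|\le5\Lambda h.$$

*Proof.* Fix $A$, and let $x=|A|/(sh)$. Let $f$ be the summand for a uniformly random partition. If $|A|>N-s$, then $f=0$, so assume otherwise. Since $N\le2s^2h$,
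$$\Pr(A\cap R=\varnothing)\le(1-|A|/N)^s\le e^{-x/2}.$$

Condition on a set $R$ disjoint from $A$. Each $Z_k=|A\cap D_k|$ is hypergeometric with mean $hx$. Its exponential moment is at most that of the corresponding binomial [16, Theorem 4], so $\mathbb Ee^{Z_k}\le e^{(e-1)hx}$. By Jensen's inequality,
$$\mathbb E\max_kZ_k\le\ln\sum_k\mathbb Ee^{Z_k}\le h(1+2x).$$
Removing the conditioning gives $\mathbb Ef\le h(1+2x)e^{-x/2}\le4e^{-3/4}h<2h$.

The variable $f/(sh)$ lies in $[0,1]$ and has mean at most $2/s$. Hence $\mathbb Ee^{f/(sh)}\le1+2(e-1)/s\le e^{4/s}$. By Markov's inequality, the sum over $\Lambda$ independent partitions exceeds $5\Lambda h$ with probability at most $e^{-\Lambda/s}=e^{-N}$. There are $2^N$ sets $A$, and $2^Ne^{-N}<1$. ∎

Let $s=\lfloor t/3\rfloor$. On $N$ sources, build one ladder for each partition in Lemma 5. Since $h^2\le(1+\ln s)^2\le2s$, the number of nodes used is
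$$N+\Lambda s(1+h)\le3\Lambda sh\le6s^4h^2\le12s^5\le t^5\le n.$$
Take $C=\lfloor n/(3\Lambda sh)\rfloor$ disjoint copies of this structure. The number of stages is $M=C\Lambda s\ge n/(6h)\ge\sqrt n/2$, because $3h\le t\le\sqrt n$.

Choice $0$ takes $S_k=\varnothing$ and $\phi_k=0$. The other $K=sh(r-1)$ choices are the pairs $(i,v)$ with $i\in D_k$ and $v\ne0$. Such a choice takes $S_k=\{i\}$ and $\phi_k=\mathbb 1[X_i=v]$. Then $c_k=|A\cap D_k|$. By (6) and Lemma 5, we may take
$$\kappa=C\cdot\frac{15\gamma^2}{K}\cdot5\Lambda h=\frac{75\,C\Lambda\gamma^2}{s(r-1)}.$$
Thus $M/\kappa=s^2(r-1)/(75\gamma^2)$. Lemma 3 and (4) prove (b). ∎

**Remark 2.** For $r\ge3$, Theorem 4 also holds when the gap $\gamma$ is required on every edge, as in [1]. Give each $U_k$ a third value $2$, which it takes only by intervention, and put $W_{k,0}=\mathbb 1[U_k=1]$. Setting $U_{k'}=2$ closes all later stages, so the transitive edges $U_{k'}\to U_k$ now have total effect $1/3$. The rest of the proof is unchanged.

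### B.9 Proof of Theorem 5

Take $t$ sources and $M=n-t$ binary variables $U_e$. Identify the $K=r^t$ nonzero choices with the assignments to the sources. If $\theta_e=0$, then $U_e$ has no parents and mean $2/3$. Otherwise all $t$ sources are its parents. Its conditional mean is then $2/3-\gamma$ at the assignment $\theta_e$ and $2/3$ elsewhere.

Every edge has direct effect $\gamma$, and the graph determines $\{e:\theta_e=0\}$. Any intervention gives the sources a single assignment, so each $e$ contributes at most one nonzero term to (2). We may therefore take $\kappa=5M\gamma^2/r^t$, and (4) proves the theorem. ∎

### B.10 Proof of Corollary 1

In both regimes, $\log(nr/\delta)=O(\log(n/\delta))$, so Theorem 1 gives the upper bound. Theorem 4(a) gives the lower bound in the first regime, and Theorem 4(b) gives it in the second. ∎
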